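\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hFJ}{h_{\mathrm{FJ}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the Nichtnegativstellensatz based on Fritz John conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a real polynomial that is non-negative on $S=\{x\in\R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\}$ and takes finitely many values at the critical points of the constraints.
Mai proved that, on the Fritz John variety, $f$ agrees with an element of the preordering generated by the $g_j$, and with an element of their quadratic module when this module is Archimedean.
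We prove this theorem in full with two short lemmas.
The first differentiates the equation $f(x)=t$ with respect to an indeterminate $t$.
The second writes the representation as $u(f)^2+v(f)^2a$, where $u,v$ are univariate and $a$ comes from one application of a Positivstellensatz.
No variety is decomposed and no paths are used.
The same differentiation shows that the assumption is generic, and finite convergence of the associated semidefinite programs follows.
\end{abstract}

\tableofcontents

\section{Introduction}

Certificates of positivity link real algebraic geometry to polynomial optimization.
Those of Krivine \cite{krivine} and Stengle \cite{stengle} exist on every basic semi-algebraic set, but involve denominators.
That of Putinar \cite{putinar} has none and underlies Lasserre's hierarchy of semidefinite programs \cite{lasserre}, but it requires strict positivity.
To reach the minimum in finitely many steps, one looks for a Nichtnegativstellensatz, a certificate that allows zeros.
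Nie, Demmel and Sturmfels \cite{nds} found one on the gradient variety, Demmel, Nie and Powers \cite{dnp} on the Karush--Kuhn--Tucker variety, and Mai \cite{mai} on the Fritz John variety.
The purpose of this paper is to simplify the proof of Mai's theorem.

We keep the notation of \cite{mai}.
Fix $f,g_1,\dots,g_m\in\R[x]$, where $x=(x_1,\dots,x_n)$, put $g=(g_1,\dots,g_m)$, and consider the problem
\begin{equation}\label{eq:pop}
f^\star:=\inf_{x\in S(g)}f(x),\qquad S(g):=\{x\in\R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\}.
\end{equation}
The quadratic module $Q(g)[x]$ consists of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which each $\sigma_j$ is a sum of squares in $\R[x]$.
The preordering is $P(g)[x]:=Q(\Pi g)[x]$, where $\Pi g$ lists the products of the non-empty subfamilies of $g$.
Both sets are closed under addition and under multiplication by squares.
The Archimedean condition means that $R-\|x\|^2\in Q(g)[x]$ for some $R>0$.

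With multipliers $\bar\lambda=(\lambda_0,\dots,\lambda_m)$, the Fritz John variety $V(\hFJ)$ is the set of real common zeros of
\begin{equation}\label{eq:FJ}
\hFJ:=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big).
\end{equation}
The critical points of the constraints form the set
\[
C(g):=\{x\in\R^n:\rank\varphi^g(x)<m\},\qquad
\varphi^g:=\begin{bmatrix}\nabla g_1\ \cdots\ \nabla g_m\\ \diag(g_1,\dots,g_m)\end{bmatrix}.
\]
Here is the main theorem. The empty set counts as finite.

\begin{theorem}[{Mai \cite[Theorem 1]{mai}}]\label{theo:rep}
Suppose that $f\ge0$ on $S(g)$ and that $f(C(g))$ is finite.
Then $f=q$ on $V(\hFJ)$ for some $q\in P(g)[x]$.
Under the Archimedean condition, $q$ can be chosen in $Q(g)[x]$.
\end{theorem}

The statement in \cite{mai} lets $q$ depend on $\bar\lambda$ as well; our $q$ does not.
A companion result says that the assumption on $C(g)$ is generic.

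\begin{theorem}[{Mai \cite[Theorem 2]{mai}}]\label{theo:gen}
Fix positive integers $d_1,\dots,d_m$, and let $g$ range over the tuples with $\deg g_j\le d_j$.
There is a non-zero polynomial $\psi$ in the coefficients of $g$ such that $C(g)=\emptyset$ whenever $\psi(g)\ne0$.
\end{theorem}

The plan for Theorem \ref{theo:rep} goes back to \cite{nds,dnp}: show that $f$ has finitely many values on the variety, and then interpolate.
We shorten both steps.

For the first step, Mai \cite[Section 2.2]{mai} splits $V(\hFJ)$ into finitely many semi-algebraically path connected components.
He then cuts each path according to the zeros of $\lambda_0$, and applies the mean value theorem to a Lagrangian, using the piecewise analyticity of semi-algebraic functions.
Related results in \cite{bucero,maimagron} are also proved along paths.
We replace this argument by the single computation \eqref{eq:key} and Hilbert's Nullstellensatz.
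Differentiating in a function field is the classical idea behind the algebraic form of Sard's theorem (see, e.g., \cite[Section III.10]{hartshorne}).
We apply it directly to the optimality conditions and do not invoke any version of Sard's theorem.

For the second step, \cite{mai} glues certificates over disjoint complex varieties, and handles the quadratic module by a homogenization and a lift to the variables $(x,\bar\lambda)$.
The simplest earlier proof that we know is in Mai's sequel \cite[Lemma 4 and Theorem 1]{mai2}, which also gives degree bounds that we do not pursue.
It still relies on the path argument, but glues with Lagrange polynomials in $f$, using one certificate for each level set that misses $S(g)$.
Interpolation in $f$ occurs earlier in work of Nie \cite[proof of Theorem 3.3]{nietight}, who also collects all values below the minimum under one certificate, by means of a primary decomposition.
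We borrow both ideas.
Our addition is the explicit polynomial $w$ in \eqref{eq:w}, which is positive on $S(g)$.
It lets us apply the Positivstellensatz once, to $S(g)$ itself, and obtain the same formula for the preordering and for the quadratic module.

Section \ref{sec:proof} contains the complete proofs of Theorems \ref{theo:rep} and \ref{theo:gen}, and Section \ref{sec:examples} gives two examples.
Section \ref{sec:pop} deduces finite convergence.
Section \ref{sec:var} recovers the other representation theorems of \cite{mai}.

\section{Proof of the main results}\label{sec:proof}

\subsection{Preliminaries}

We need three textbook facts.
In the first two, $c=(c_1,\dots,c_s)$ is a vector of indeterminates and $F$ is an algebraic closure of the field $\R(c)$.

\begin{lemma}[Hilbert's Nullstellensatz]\label{lem:null}
If $h_1,\dots,h_l\in\R[c,z]$ have no common zero $z$ with coordinates in $F$, then the ideal that they generate in $\R[c,z]$ contains a non-zero $\psi\in\R[c]$.
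\end{lemma}

This is the usual identity $1=\sum_ir_ih_i$ in $\R(c)[z]$ (see \cite[Chapter IX, \S1]{lang}), multiplied by a common denominator.

\begin{lemma}[{Extension of derivations \cite[Chapter VIII, Theorem 5.1]{lang}}]\label{lem:der}
Each $\partial/\partial c_i$ extends from $\R(c)$ to a derivation of $F$, that is, to an additive map $D:F\to F$ obeying the product rule.
\end{lemma}

For $p\in\R[c,x]$ and $y\in F^n$, the product rule gives the chain rule
\begin{equation}\label{eq:chain}
D\big(p(c,y)\big)=\frac{\partial p}{\partial c_i}(c,y)+\nabla p(c,y)\cdot Dy,
\end{equation}
where $\nabla$ is the gradient in $x$ and $Dy=(Dy_1,\dots,Dy_n)$.

\begin{lemma}[Positivstellens\"atze]\label{lem:pos}
Let $p\in\R[x]$ be strictly positive on $S(g)$.
\begin{enumerate}
\item \textup{(Krivine \cite{krivine}, Stengle \cite{stengle})} There are $a,b\in P(g)[x]$ with $bp=1+a$.
\item \textup{(Putinar \cite{putinar})} Under the Archimedean condition, $p\in Q(g)[x]$.
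\end{enumerate}
\end{lemma}

See also \cite[Theorems 2.2.1 and 5.4.4]{marshall}.
Both statements allow $S(g)$ to be empty.\footnote{For Putinar's theorem, the empty case also follows from the non-empty one. If $S(g)=\emptyset$, the polynomials $yg_1,\dots,yg_m$, $y-y^2$, $R-\|x\|^2$ in $(x,y)$ define a ball in the hyperplane $y=0$. They satisfy the Archimedean condition, since $1-y^2=(1-y)^2+2(y-y^2)$. Representing $1-2y$ and putting $y=1$ gives $-1\in Q(g)[x]$, so $Q(g)[x]=\R[x]$.}

\subsection{Proof of the representations}

Let $K$ be the set of points $x\in\R^n$, feasible or not, for which some $\mu\in\R^m$ satisfies the Karush--Kuhn--Tucker equations
\begin{equation}\label{eq:KKT}
\nabla f(x)=\sum_{j=1}^m\mu_j\nabla g_j(x),\qquad \mu_jg_j(x)=0\quad(j=1,\dots,m).
\end{equation}
The next statement is known from \cite[Lemma 3.3]{dnp}; we prove it directly.

\begin{lemma}\label{lem:finite}
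The set $f(K)$ is finite.
\end{lemma}

\begin{proof}
Let $F$ be an algebraic closure of $\R(t)$, and extend $d/dt$ to a derivation $D$ of $F$.
Suppose that $(y,\mu)\in F^{n+m}$ solves \eqref{eq:KKT} and that $f(y)=t$.
By \eqref{eq:chain},
\begin{equation}\label{eq:key}
1=D\big(f(y)\big)=\nabla f(y)\cdot Dy=\sum_j\mu_j\nabla g_j(y)\cdot Dy=\sum_j\mu_jD\big(g_j(y)\big)=0,
\end{equation}
where the last equality holds because $\mu_j=0$ or $g_j(y)=0$ for each $j$.
So there is no such solution.
By Lemma \ref{lem:null}, the ideal of $\R[t,x,\mu]$ generated by $f-t$ and the equations \eqref{eq:KKT} contains a non-zero $\psi\in\R[t]$.
Every element of $f(K)$ is a root of $\psi$.
\end{proof}

\begin{lemma}\label{lem:rep}
Suppose that $f\ge0$ on $S(g)$, and let $T\subset\R$ be finite.
Then $f=q$ on $f^{-1}(T)$ for some $q\in P(g)[x]$.
Under the Archimedean condition, $q$ can be chosen in $Q(g)[x]$.
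\end{lemma}

\begin{proof}
The polynomial
\begin{equation}\label{eq:w}
w:=\prod_{t\in T,\ t<0}\Big(1+\frac{f}{|t|}\Big)
\end{equation}
is at least $1$ on $S(g)$.
By Lemma \ref{lem:pos}, $P(g)[x]$ contains a polynomial of the form $a=bw-1$.
In the Archimedean case, take instead $a=2w-1$, which lies in $Q(g)[x]$ by the same lemma.
Either way, $a=-1$ wherever $f$ takes a negative value in $T$.
By Lagrange interpolation, choose real univariate polynomials $u,v$ with $u(t)^2=\max(t,0)$ and $v(t)^2=\max(-t,0)$ for all $t\in T$.
Then
\[
q:=u(f)^2+v(f)^2\,a
\]
lies in $P(g)[x]$, respectively $Q(g)[x]$.
At a point where $f=t\in T$, we have $q=t+0$ if $t\ge0$, and $q=0+(-t)(-1)=t$ if $t<0$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{theo:rep}}

\begin{proof}
Let $(x,\bar\lambda)\in V(\hFJ)$.
If $\lambda_0\ne0$, then $x\in K$, with $\mu_j=\lambda_j/\lambda_0$.
If $\lambda_0=0$, then $(\lambda_1,\dots,\lambda_m)$ is a unit vector in the kernel of $\varphi^g(x)$, so $x\in C(g)$.
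Hence $f(x)$ lies in $T:=f(K)\cup f(C(g))$.
This set is finite by Lemma \ref{lem:finite} and the assumption, so Lemma \ref{lem:rep} provides $q$.
\end{proof}

\subsection{Proof of the genericity of the assumption}

We now differentiate with respect to the constant term of a constraint.

\subsubsection*{Proof of Theorem \ref{theo:gen}}

\begin{proof}
Regard the coefficients $c$ of $g$ as indeterminates, so that $g_j\in\R[c,x]$, and let $F$ be an algebraic closure of $\R(c)$.
Suppose that $(y,\lambda)\in F^{n+m}$ satisfies
\begin{equation}\label{eq:crit}
\sum_{j=1}^m\lambda_j\nabla g_j(c,y)=0,\qquad \lambda_jg_j(c,y)=0\quad(j=1,\dots,m),\qquad\sum_{j=1}^m\lambda_j^2=1.
\end{equation}
Pick $i$ with $\lambda_i\ne0$, and let $D$ extend the partial derivative with respect to the constant term of $g_i$.
As in \eqref{eq:key},
\[
0=\sum_j\lambda_jD\big(g_j(c,y)\big)=\lambda_i+\sum_j\lambda_j\nabla g_j(c,y)\cdot Dy=\lambda_i,
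\]
a contradiction.
By Lemma \ref{lem:null}, the ideal generated by the equations \eqref{eq:crit} contains a non-zero $\psi\in\R[c]$.
If $g$ has real coefficients and $C(g)\ne\emptyset$, then \eqref{eq:crit} has a real solution at these coefficients, so $\psi(g)=0$.
\end{proof}

\section{Illustrated examples}\label{sec:examples}

In the first example, the Karush--Kuhn--Tucker conditions fail at the minimizer and $f$ takes a negative value on $V(\hFJ)$.

\begin{example}
Take $n=m=1$, $f=x^2+2x$ and $g=(x^3)$, so that $S(g)=[0,\infty)$.
Here $K=\{-1\}$ and $C(g)=\{0\}$, whence $T=\{-1,0\}$ and $w=(x+1)^2$.
The polynomial $a=\frac14x^3(3x+5)^2$ lies in $P(g)[x]$, and
\[
1+a=\tfrac14(9x^3+12x^2-8x+4)\,w.
\]
With $u=0$ and $v(t)=-t$ we get $q=f^2a$, which agrees with $f$ at $-1$ and at $0$.
\end{example}

The second example explains why some Positivstellensatz has to enter any proof of Theorem \ref{theo:rep}.

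\begin{example}
Suppose that $S(g)=\emptyset$, and take $f=-1$.
The assumptions of Theorem \ref{theo:rep} hold, and $V(\hFJ)$ contains $\R^n\times\{(1,0,\dots,0)\}$.
So the theorem yields $-1\in P(g)[x]$, and $-1\in Q(g)[x]$ in the Archimedean case.
These are the infeasibility certificates of Krivine--Stengle and Putinar.
\end{example}

\section{Exact polynomial optimization}\label{sec:pop}

In this section, polynomials are in the variables $z=(x,\bar\lambda)$, and $h_1,\dots,h_l$ are the entries of $\hFJ$.
Let $M_k(g)$ be the cone of all sums
\[
\sigma_0+\sum_j\sigma_jg_j+\sum_ip_ih_i
\]
in which the $\sigma_j$ are sums of squares, the $p_i$ are arbitrary, and every term has degree at most $2k$.
The relaxation of order $k$ is the semidefinite program
\[
\rho_k(f,g,\hFJ):=\sup\{\xi\in\R: f-\xi\in M_k(g)\}.
\]

\begin{theorem}[{Mai \cite[Theorem 3]{mai}}]\label{theo:pop}
Suppose that the infimum in \eqref{eq:pop} is attained and that $f(C(g))$ is finite.
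Then $\rho_k(f,\Pi g,\hFJ)=f^\star$ for all large $k$.
Under the Archimedean condition, also $\rho_k(f,g,\hFJ)=f^\star$ for all large $k$.
\end{theorem}

The deduction from Theorem \ref{theo:rep} is Nie's argument \cite{niereal}, which is also the one used in \cite{mai}.

\begin{proof}
Write $G=\Pi g$ for the first assertion and $G=g$ for the second.
By John's theorem \cite{john}, each minimizer of \eqref{eq:pop} is the projection of a point of $V(\hFJ)$.
Evaluation at this point gives $\rho_k(f,G,\hFJ)\le f^\star$.

Theorem \ref{theo:rep}, applied to $f-f^\star$, gives $q\in Q(G)[x]$ such that $e:=f-f^\star-q$ vanishes on $V(\hFJ)$.
By the real Nullstellensatz (see \cite[Theorem 2.2.1]{marshall}), $e^{2r}+\sigma$ lies in the ideal generated by $\hFJ$ for some $r\ge1$ and some sum of squares $\sigma$.
The univariate polynomial $\theta(t)=1+t+t^{2r}$ is non-negative, hence a sum of squares.
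For $\varepsilon>0$,
\[
f-f^\star+\varepsilon=q+\varepsilon\,\theta(e/\varepsilon)+\varepsilon^{1-2r}\sigma-\varepsilon^{1-2r}(e^{2r}+\sigma).
\]
The right side lies in $M_k(G)$ for all $k$ beyond a bound that does not depend on $\varepsilon$.
For these $k$ we get $\rho_k(f,G,\hFJ)\ge f^\star$.
\end{proof}

\begin{remark}
If $g_m=R-\|x\|^2$ with $R>0$, then \cite[Theorem 3]{mai} adds that the relaxation is strictly feasible for large $k$.
This is independent of Theorem \ref{theo:rep}, and the standard argument runs as follows.
We have $p^2(R+1-\|z\|^2)\in M_k(g)$ for each monomial $p$ of degree less than $k$.
By induction, $(R+1)^{\deg p}-p^2\in M_k(g)$ for each monomial $p$ of degree at most $k$.
Since $\pm2pp'=(p\pm p')^2-p^2-p'^2$, every polynomial of degree at most $2k$ lies in $M_k(g)+\R$.
Applying this to $f-s_0-\sum_js_jg_j$, where each $s_j$ has the identity as its Gram matrix, gives a feasible point with positive definite Gram matrices.
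\end{remark}

\section{Variations}\label{sec:var}

Lemmas \ref{lem:finite} and \ref{lem:rep} do not mention $C(g)$, so they apply with any other exceptional set.

\begin{corollary}\label{cor:var}
Suppose that $f\ge0$ on $S(g)$, and let $A\subset\R^n$ be any set with $f(A)$ finite.
Then $f=q$ on $K\cup A$ for some $q\in P(g)[x]$.
Under the Archimedean condition, $q$ can be chosen in $Q(g)[x]$.
\end{corollary}

\begin{proof}
Take $T=f(K)\cup f(A)$ in Lemma \ref{lem:rep}.
\end{proof}

Let $\hFJ^+$ be obtained from \eqref{eq:FJ} by replacing each $\lambda_j$ with $\lambda_j^2$ in all entries but the last.
Let $C^+(g)$ be the set of $x$ for which the kernel of $\varphi^g(x)$ contains a non-zero vector with non-negative entries.
A point of $V(\hFJ^+)$ projects into $K$ if $\lambda_0\ne0$, and into $C^+(g)$ if $\lambda_0=0$.
The remaining representation theorems of \cite{mai} are therefore the following cases of Corollary \ref{cor:var}.
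\begin{center}
\begin{tabular}{lll}
\hline
Result in \cite{mai} & $A$ & $f=q$ holds on\\
\hline
Theorem 4 & $C(g)\cap S(g)$ & $V(\hFJ)\cap(S(g)\times\R^{m+1})$\\
Theorem 5 & $C^+(g)$ & $V(\hFJ^+)$\\
Theorem 6 & $C^+(g)\cap S(g)$ & $V(\hFJ^+)\cap(S(g)\times\R^{m+1})$\\
Theorem 9 & $\emptyset$ & $V(\hFJ)\cap\{\lambda_0\ne0\}$\\
\hline
\end{tabular}
\end{center}
The last row is the representation with denominator: $\lambda_0(f-q)$ vanishes on $V(\hFJ)$, with no assumption on $C(g)$.

\end{document}
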